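# Real-Time Learning Capacity of Neural Networks: A Tight Tradeoff Between Neurons and Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—A feedforward network with $n$ hidden neurons and $d$ inputs can store about $n(n+d)$ samples, one per weight. This paper determines how many it can learn in real time, when each sample is seen once and the learner keeps $S$ bits between samples. For worst-case streams with slightly perturbed inputs, the answer is $\min\{S,\ n\sqrt S,\ n(n+d)\}$, up to factors polynomial in the depth and the bit length of the weights. The middle term is new, and it holds for every learning algorithm, regardless of running time. Beyond it, the training error on a suitable stream is essentially that of the zero function, even if the memory can hold all targets and the network has weights to spare. Consequently, the order $\sqrt N$ of Huang's network is optimal, up to logarithms and in every input dimension, for learning $N$ samples in real time with nearly linear memory. There are streams that require this size in one pass but are learned by a single neuron in $O(\log^2N)$ passes.**

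***Index Terms*—Catastrophic forgetting, feedforward networks, memory lower bounds, real-time learning, storage capacity.**

## I. Introduction

FEEDFORWARD networks are economical memories. One hidden layer of $O(\lceil N/d\rceil)$ neurons can learn $N$ samples in general position in $\mathbf R^d$ [3], [4]. Two hidden layers with $O(\sqrt N)$ neurons can learn any $N$ distinct samples [2], [5]. These results place no limit on how the learner stores or revisits its data.

Huang, Zhu, and Siew [1] asked whether networks can learn in real time. They proposed a noniterative algorithm that divides the samples into groups, solves one linear system per group, and saves memory by reusing one small matrix. Their work raises a basic question: must a learner that gives up iteration pay with a larger network? We study a strict form of real-time learning, in which samples arrive one at a time, never return, and pass through a memory of $S$ bits.

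Sequential training is known empirically to erase earlier samples [6]. On the other hand, Daniely [7] showed that one gradient step, which takes one pass, memorizes $\Omega(nd/\log^4d)$ independent Gaussian inputs for suitable widths and activations. The closest lower bound is due to Dagan, Kur, and Shamir [8]. They proved that finding a *linear* separator or regressor for $\Theta(d)$ samples in one pass needs $\Omega(d^2)$ bits. Other memory bounds concern parities [9], regression [10], and learners with unrestricted output [11], [12]. To our knowledge, none gives a tradeoff with the number of neurons. Bounds for unrestricted output cannot give the tradeoff studied here, since nearly linear memory already suffices to build *some* network that fits our data.

This paper shows that the real-time capacity is governed by

$$\mu=\min\{S,\ n\sqrt S,\ n(n+d)\}. \tag{1}$$

When the depth and the bit length of the weights are polylogarithmic, this has the following consequences, all up to logarithmic factors.

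1) Learning $N$ samples in real time requires $n^2S\ge N^2$. Thus the quadratic memory requirement of [8] extends from one neuron to multilayer networks.
2) Solving one small system per group, the principle of [1], attains this bound whenever $N\le\min\{S,nd\}$.
3) If the memory is comparable to the size of the network, as in online backpropagation, then for $d\ge n$ the capacity falls from $nd$ to $n^{3/2}d^{1/2}$.
4) With nearly linear memory, iteration can reduce the necessary number of neurons from $\sqrt N$ to one.

Section II defines the model. Section III gives the learning algorithm, and Section IV proves the matching limit, which is the main contribution. Section V compares real-time and iterative learning, and Section VI concludes.

## II. Networks and Real-Time Learners

Throughout, $P$ is a sufficiently large integer with $n+1,d,S,N\le P$. The letters $C,c$ denote positive absolute constants. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

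### A. Networks

Let $\mathcal N(n,h,B)$ be the class of networks on $\mathbf R^d$ with at most $n$ hidden neurons, at most $h$ hidden layers, and one linear output. Each neuron may be connected to the inputs and to all earlier layers. Weights and biases are real numbers of magnitude at most $2^B$, where $B\ge\log_2P$. The activation is the logistic sigmoid or the rectifier (ReLU). The impossibility results hold for any fixed 1-Lipschitz activation whose value at zero lies in $[-1,1]$.

### B. Real-Time Learners

A *real-time learner with $S$ bits* receives samples $(x_i,t_i)\in\mathbf R^d\times\{-1,1\}$ in order. Starting from a fixed state $M_0$, it computes

$$M_i=U_i(M_{i-1},x_i,t_i)\in\{0,1\}^S,\qquad i=1,\dots,N,$$

and its output is a function of $M_N$. All maps are arbitrary measurable functions and may use a free random string independent of the data. This is the one-pass model of [8].

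### C. Capacity

We make general position quantitative as in smoothed analysis [13]. A stream is *$\sigma$-perturbed* if $x_i=c_i+\sigma g_i$, where the $g_i$ are independent standard Gaussian vectors. The targets and the centers, with $|c_i|\le1$, are fixed arbitrarily in advance.

The *real-time capacity* $\mathrm{Cap}$ is the largest $N\le P$ for which some real-time learner with $S$ bits has the following property. On every $\sigma$-perturbed stream of length $N$, with probability at least $3/4$, it outputs $F\in\mathcal N(n,h,B)$ with $\max_i|F(x_i)-t_i|\le1/4$.

## III. A Real-Time Learning Algorithm

The constructions of this section adapt Baum's slabs [3] and the sorting and quantizers of [1], [2] to bounded memory.

### A. Neural Quantizers

Let $\sigma\le P^{-2}$, $\tau=\sigma P^{-4}$, and $T=\tau^{-2}$. Let $\mathrm{st}(z)$ be the sigmoid or, for ReLU networks, $(z+\frac12)_+-(z-\frac12)_+$. For $|z|\ge1$, it is within $1/|z|$ of the unit step. The quantizer

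$$\chi(z)=\mathrm{st}(T(z+2\tau))-\mathrm{st}(T(z-2\tau))$$

uses at most four neurons. It is within $2\tau$ of one when $|z|\le\tau$, and within $2\tau$ of zero when $|z|\ge3\tau$.

### B. The Algorithm

All stored numbers are rounded to multiples of $\tau^4$. The algorithm outputs zero if a stored number exceeds $1/\tau$ in magnitude or a linear system is singular.

**Mode A.** *Input:* the stream and a group size $q\le\min\{d,N\}$.

step 1: **Buffering.** Store the first $q$ coordinates of each positive sample, until $q$ samples are stored or the stream ends.

step 2: **Solving.** If the buffer holds $q'\ge1$ samples, form a square matrix from their first $q'$ coordinates. Solve for $w_p$, supported on these coordinates, such that $w_p\cdot x=1$ on the buffer. Store $w_p$, empty the buffer, and continue with the next group.

step 3: **Output.** Return $F(x)=-1+2\sum_p\chi(w_p\cdot x-1)$.

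**Mode B.** *Input:* the stream.

step 1: **Sorting and grouping.** Store the target and the first coordinate $x^{(1)}$ of each sample. At the end, sort by this coordinate and form at most $\lceil\sqrt N\rceil$ consecutive groups of at most $\lceil\sqrt N\rceil$ samples. Let $m_p$ be the midpoint of the gap between groups $p$ and $p+1$.

step 2: **Tabulating.** Let $\psi(x)$ be the sigmoid of $x^{(1)}$, or $(x^{(1)}+2)_+$ for ReLU networks. If the $j$th stored sample of group $p$ exists and is positive, let $\omega_{jp}$ be its $\psi$-value. Otherwise let $\omega_{jp}=-1$. Set

$$\omega_j(x)=\omega_{j1}+\sum_p(\omega_{j,p+1}-\omega_{jp})\,\mathrm{st}\big(T^2(x^{(1)}-m_p)\big).$$

step 3: **Output.** Return $F(x)=-1+2\sum_j\chi(\psi(x)-\omega_j(x))$.

### C. Accuracy and Memory

Let $X_p$ and $w_p^*$ be the matrix and the solution of Mode A without rounding.

*Lemma III.1:* On a $\sigma$-perturbed stream, the following hold with probability $1-O(1/P)$.

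1) $|x_i|\le2$ for all $i$.
2) $\|X_p^{-1}\|\le1/(\tau P)$ for all $p$.
3) $|w_p^*\cdot x_i-1|\ge4\tau$ whenever $i$ is outside group $p$.
4) $|x_i^{(1)}-x_j^{(1)}|\ge100\tau$ for $i\ne j$.

*Proof:* Markov's inequality gives $\Pr(|g_i|>P^2)\le P^{-3}$, which proves 1). A Gaussian of standard deviation $s$ has mass at most $r/s$ on any interval of radius $r$. A union bound proves 4).

The groups depend only on the targets. Hence each row of $X_p$ has distance at least $\sigma P^{-2}$ from the span of the other rows, except with probability $P^{-2}$. The column norms of $X_p^{-1}$ are the reciprocals of these distances, which proves 2).

Under 1), we have $|w_p^*|\ge1/2$. An input outside group $p$ is independent of $w_p^*$. So the probability that $|w_p^*|\ge1/2$ and 3) fails for a given pair $(p,i)$ is at most $8\tau/\sigma$. There are at most $P^2$ pairs. ■

*Theorem III.1:* If $n\ge6$, $h\ge2$, $\sigma\le P^{-2}$, and $B\ge C\log(1/\sigma)$, then $\mathrm{Cap}\ge\lfloor c\mu/B\rfloor$.

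*Proof:* Assume the conclusions of Lemma III.1. In Mode A, rounding changes $X_p$ by at most $P\tau^4$ in norm and its inverse by at most $2\tau^2/P$. Thus $|w_p-w_p^*|\le\tau/2$. In Mode B, the values $\psi(x_i)$ are nonnegative and $10\tau$-separated, and $\omega_j(x_i)$ is within $6P\tau^3$ of $\omega_{jp}$ on group $p$.

In either mode, a positive sample gives exactly one quantizer an argument of magnitude at most $\tau$. All other arguments, for all samples, have magnitude at least $3\tau$. The error is therefore at most $4P\tau\le1/4$. The weights are $O(\tau^{-4})$, hence at most $2^B$.

Mode A uses at most $4\lceil N/q\rceil$ neurons and $CB(q^2+N)$ bits. Mode B uses at most $6\lceil\sqrt N\rceil$ neurons and $CBN$ bits. Let $1\le N\le c\mu/B$, with $c$ small. If $d\le n$, then $N\le2cn^2$ and Mode B meets both budgets. If $d>n$, use Mode A with $q=\lceil N/\lfloor n/4\rfloor\rceil$. Then $q\le d$ and $q^2\le2+128c^2S/B^2$, so both budgets are again met. ■

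## IV. The Limit of Real-Time Learning

### A. A Hierarchical Stream

Let $N=b^D$ for an integer $b\ge2$. For $0\le\ell\le D$, divide $\{1,\dots,N\}$ into consecutive intervals of length $b^\ell$, called *cells of level $\ell$*. Let $V_\ell(i)$ be the one containing $i$. Give every cell $V$ an independent standard Gaussian vector $g_V\in\mathbf R^d$, and set

$$x_i=\sum_{\ell=0}^D\rho_\ell\,g_{V_\ell(i)},\qquad \rho_\ell=\eta^{D+1-\ell},\qquad \eta=P^{-12}. \tag{2}$$

The targets are independent uniform signs, independent of the inputs. Let $\mathcal E$ be the event that $|g_V|\le P^2$ for all $V$. Then $\Pr(\mathcal E)\ge1-2P^{-2}$, and $|x_i|\le1$ on $\mathcal E$.

A network sees $x$ only through $Wx$, where $W$ is its matrix of input weights. The idea of the proof is that, to read level $\ell$ of (2) along a combination $W^Ta$ of the rows, the network must control the much larger contribution of level $\ell+1$. With limited memory, this forces $W^Ta$ to lie near a member of a small list, which is fixed once the corresponding samples have passed. Only about $n$ combinations per level are essentially different. A short description therefore lets us predict the network's response to each sample from *earlier* targets, and such a prediction cannot correlate with a fresh random sign.

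The link between memory and orthogonality underlying this idea comes from [8], [14]. We also use a large-values argument of Halász–Montgomery type [15] and the determinant potential familiar from linear bandits [16].

### B. Two Fourier Lemmas

Fix $\Lambda$ with $\ln P\le\Lambda\le P$, and put $\delta=e^{-\Lambda}$ and $\theta=e^{-5n\Lambda}$. Through Theorem IV.1, $n$ is the number of rows of $W$, and only $n\le P$ is needed.

Call $\Phi:\mathbf R^n\to[-1,1]$ *regular* if it is $\delta^{-1}$-Lipschitz and

$$\Phi(z)=\int\varphi(a)e^{\mathrm ia\cdot z}\,da,\qquad|\varphi(a)|\le e^{-\delta^2|a|^2/2}.$$

Convolution with a Gaussian law $\mathsf N(0,\Sigma)$ preserves regularity. If $|G|\le1$ and $\Psi=G*\mathsf N(0,\Sigma)$, the $L^1$ distance between translated Gaussians gives

$$|\Psi(z+s)-\Psi(z)|\le|\Sigma^{-1/2}s|. \tag{3}$$

In particular, since $4<2\pi$, the function $G*\mathsf N(0,\delta^2I_n)$ is regular whenever $|G|\le1$ and $G$ vanishes outside $[-2,2]^n$.

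Let $\gamma$ be the standard Gaussian measure on $\mathbf R^d$, and write $\hat f(v)=\int e^{\mathrm iv\cdot u}f(u)\,d\gamma(u)$.

*Lemma IV.1:* Suppose $\int f^2d\gamma\le e^K$, where $K\ge0$. There is a list of at most $2e^K/\theta^2$ vectors such that every $v$ with $|\hat f(v)|\ge\theta$ is within

$$R=\sqrt{2\ln(2e^K/\theta^2)}$$

of a member of the list.

*Proof:* Let $v_1,\dots,v_m$ be such frequencies, with pairwise distances greater than $R$. Choose unimodular $\lambda_j$ with $\lambda_j\hat f(v_j)\ge\theta$. By Cauchy–Schwarz,

$$m^2\theta^2\le e^K\int\Big|\sum_j\lambda_je^{\mathrm iv_j\cdot u}\Big|^2d\gamma\le e^K\big(m+m^2e^{-R^2/2}\big)=e^Km+\tfrac12m^2\theta^2.$$

Thus $m\le2e^K/\theta^2$, and a maximal such family is the required list. ■

*Lemma IV.2:* Let $\Phi$ be regular, $\int|f|\,d\gamma\le1$, $z_0\in\mathbf R^n$, and $W'\in\mathbf R^{n\times d}$. Define

$$Y(s)=\int\Phi(z_0+W'u+s)f(u)\,d\gamma(u),$$
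$$A=\{a\in\mathbf R^n:|a|\le e^{3\Lambda},\ |\hat f(W'^Ta)|\ge\theta\}.$$

Then, with $\sup\emptyset=0$,

$$|Y(s)-Y(0)|\le2\sup_{a\in A}|a\cdot s|+4P^{-3}.$$

*Proof:* We have $Y(s)=\int\varphi(a)e^{\mathrm ia\cdot(z_0+s)}\hat f(W'^Ta)\,da$. Let $Y_A$ be the part of this integral over $A$. For every $s$, the remainder has magnitude at most

$$\theta\,(2\pi/\delta^2)^{n/2}+\exp(-e^{4\Lambda}/4)\,(4\pi/\delta^2)^{n/2}\le2e^{-3n\Lambda}\le2P^{-3}.$$

Since $|Y|\le1$, it follows that $|Y_A|\le2$ everywhere. The function $\lambda\mapsto Y_A(\lambda s)$ is entire, of exponential type at most $\alpha=\sup_A|a\cdot s|$. Bernstein's inequality [17] bounds the derivative of such a function on the real line by $\alpha$ times its supremum there. Hence $|Y_A(s)-Y_A(0)|\le2\alpha$. ■

### C. What the Memory Retains

Let $\mathcal G$ be a fixed finite family of regular functions. Consider a deterministic real-time learner that reads (2) and outputs a pair $(W,\Phi)$ with $W\in\mathbf R^{n\times d}$, $\|W\|\le1$, and $\Phi\in\mathcal G$. Assume $N>\sqrt S$, and fix $1\le K\le P^4$.

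Let $k$ be the largest power of $b$ not exceeding $\sqrt S$, and write $N=kb^H$. For $0\le\ell<H$, divide the stream into consecutive *$\ell$-blocks* of length $kb^{\ell+1}$. Each contains $k$ cells of level $\ell+1$ and $kb$ cells of level $\ell$.

For an $\ell$-block $I$, let $Z_{\ell,I}$ consist of all $g_V$ of level at least $\ell+2$, all $g_V$ with $V$ disjoint from $I$, and all targets outside $I$. It determines every sample outside $I$. Let $M_I$ be the state at the end of $I$, and let $\mathcal F_{\ell,I}$ be the sigma-field generated by $(Z_{\ell,I},M_I)$.

All states before $I$, all states from the end of $I$ on, and the output $(W,\Phi)$ are $\mathcal F_{\ell,I}$-measurable. Consequently,

$$\mathcal F_{\ell',I'}\subseteq\mathcal F_{\ell,I}\quad\text{if }\ell'\ge\ell\text{ and the }\ell'\text{-block }I'\text{ contains }I. \tag{4}$$

For $i\in I$, write

$$x_i=\bar x_{i,\ell}+r_\ell u_{i,\ell},\qquad r_\ell^2=\sum_{j\le\ell+1}\rho_j^2,$$

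where $\bar x_{i,\ell}$ collects the levels above $\ell+1$. Then $u_{i,\ell}$ has law $\gamma$ and is independent of $Z_{\ell,I}$. Also $r_\ell\le1$ and $\rho_\ell/r_\ell\le\eta$.

*Lemma IV.3:* There are random functions $f_{i,\ell}$ and numbers $\kappa_{i,\ell}$ with the following properties, where $I$ is the $\ell$-block containing $i$.

1) $\int|f_{i,\ell}|\,d\gamma\le1$ and $\int f_{i,\ell}^2\,d\gamma\le e^K$.
2) $f_{i,\ell}$ is determined by the state just before $I$, the state $M_I$, and the $g_V$ of level at least $\ell+2$.
3) For every $\mathcal F_{\ell,I}$-measurable random function $\Psi:\mathbf R^d\to[-1,1]$,
$$\Big|\mathbb E\,t_i\Psi(u_{i,\ell})-\mathbb E\!\int\Psi f_{i,\ell}\,d\gamma\Big|\le\kappa_{i,\ell}.$$
4) $\frac1N\sum_i\kappa_{i,\ell}\le2b\sqrt S/K$.

*Proof:* Write $Z=Z_{\ell,I}$. Define, at $m=M_I$,

$$p(u)=\frac{\Pr(M_I=m\mid Z,u_{i,\ell}=u)}{\Pr(M_I=m\mid Z)},\qquad f^0(u)=\frac{\mathbb E[t_i1_{M_I=m}\mid Z,u_{i,\ell}=u]}{\Pr(M_I=m\mid Z)},$$

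and set both to zero if the denominator vanishes. These expressions are integrals over the variables not in $Z$. They depend on $Z$ only through the state before $I$ and the levels above $\ell+1$.

By Bayes' rule, $p$ is the density of $u_{i,\ell}$ given $\mathcal F_{\ell,I}$ with respect to $\gamma$, and $\mathbb E[t_i\Psi(u_{i,\ell})\mid\mathcal F_{\ell,I}]=\int\Psi f^0d\gamma$. Moreover, $|f^0|\le p$. Properties 1)–3) follow on setting

$$f_{i,\ell}=f^0\,1_{p\le e^K},\qquad\kappa_{i,\ell}=\mathbb E\int_{p>e^K}p\,d\gamma.$$

Since $p\ln p\ge-1$,

$$K\kappa_{i,\ell}\le1+\mathbb E\int p\ln p\,d\gamma=1+\mathsf I(u_{i,\ell};M_I\mid Z),$$

where $\mathsf I$ is mutual information. Choose one index from each of the $k$ cells of level $\ell+1$ in $I$. The corresponding vectors $u_{i,\ell}$ are independent given $Z$. Their mutual informations with $M_I$ therefore sum to at most the entropy of $M_I$, which is at most $S$. Averaging over the choices and the blocks bounds the mean of $\kappa_{i,\ell}$ by $(1+S/k)/K$. Since $k>\sqrt S/b$, property 4) follows. ■

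### D. Selection of Sensitive Directions

Define the *sensitive directions* of sample $i$ at level $\ell$ by

$$A_{i,\ell}=\{a:|a|\le e^{3\Lambda},\ |\hat f_{i,\ell}(r_\ell W^Ta)|\ge\theta\}.$$

Let $A'_{i,\ell}$ be the finite set of points of $\mathbf Z^n$ within distance $\sqrt n$ of $A_{i,\ell}$.

For each level separately, start with $Q=I_n$ and scan $i=1,\dots,N$. For each $i$, scan $a\in A'_{i,\ell}$ in lexicographic order. Whenever $a^TQ^{-1}a>1$, *select* the pair $(i,a)$ and replace $Q$ by $Q+aa^T$. Let $Q_{i,\ell}$ be the value of $Q$ after the whole $\ell$-block $I$ containing $i$ has been scanned. By Lemma IV.3, part 2), this matrix is $\mathcal F_{\ell,I}$-measurable.

*Lemma IV.4:* At most $24n\Lambda$ pairs are selected at each level. Moreover, $|Q_{i,\ell}^{-1/2}a|\le2\sqrt n$ for every $a\in A_{i,\ell}$.

*Proof:* Each selection at least doubles $\det Q$ and adds at most $4e^{6\Lambda}$ to its trace. After $n\lambda$ selections, the inequality $\det Q\le(\operatorname{tr}Q/n)^n$ gives $2^\lambda\le1+4\lambda e^{6\Lambda}$. Hence $\lambda\le24\Lambda$.

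Once a point $a'$ has been scanned, it satisfies $|Q^{-1/2}a'|\le1$, and $Q$ only increases afterward. Every $a\in A_{i,\ell}$ is within $\sqrt n$ of such a point, and $Q\succeq I_n$. ■

We can now blur the output function in the insensitive directions. Put $\beta=P^{-4}$ and

$$\Phi_i=\Phi*\mathsf N\Big(0,\ \beta^2\sum_{\ell<H}Q_{i,\ell}^{-1}\Big).$$

*Lemma IV.5:* We have

$$\Big|\frac1N\sum_i\mathbb E\,t_i\big(\Phi(Wx_i)-\Phi_i(Wx_i)\big)\Big|\le\frac{4Hb\sqrt S}K+8P^{-2}.$$

*Proof:* Set $\Phi_{i,H}=\Phi$ and $\Phi_{i,\ell}=\Phi_{i,\ell+1}*\mathsf N(0,\beta^2Q_{i,\ell}^{-1})$, so that $\Phi_{i,0}=\Phi_i$. By (4), both $\Phi_{i,\ell+1}$ and $\Phi_{i,\ell}$ are $\mathcal F_{\ell,I}$-measurable, where $I$ is the $\ell$-block containing $i$.

Let $Y$ be the function of Lemma IV.2 for $\Phi_{i,\ell+1}$, $f_{i,\ell}$, $z_0=W\bar x_{i,\ell}$, and $W'=r_\ell W$. Given $\mathcal F_{\ell,I}$, let $\xi$ have law $\mathsf N(0,\beta^2Q_{i,\ell}^{-1})$. Two applications of Lemma IV.3, part 3), give

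$$\big|\mathbb E\,t_i(\Phi_{i,\ell}-\Phi_{i,\ell+1})(Wx_i)\big|\le2\kappa_{i,\ell}+\mathbb E|Y(\xi)-Y(0)|.$$

By Lemma IV.4, $\sup_{a\in A_{i,\ell}}|a\cdot\xi|\le2\sqrt n\,|Q_{i,\ell}^{1/2}\xi|$, and this has expectation at most $2n\beta$. Lemma IV.2 thus gives $\mathbb E|Y(\xi)-Y(0)|\le8P^{-3}$. Sum over the $H\le P$ levels and average over $i$. ■

### E. Prediction From Earlier Targets

*Lemma IV.6:* Fix vectors $(g_V)$ satisfying $\mathcal E$. There are a finite set $\mathcal D$ of descriptions and functions $\pi_i(\alpha;t_1,\dots,t_{i-1})\in[-1,1]$, for $\alpha\in\mathcal D$, such that

$$\ln|\mathcal D|\le\ln|\mathcal G|+Cn\Lambda^2\big(K+n\Lambda+b\sqrt S\,\Lambda\big) \tag{5}$$

and the following holds. For every target sequence, some $\alpha\in\mathcal D$ satisfies $|\pi_i-\Phi_i(Wx_i)|\le16P^{-2}$ for all $i$.

*Proof:* For each possible function $f_{i,\ell}$, fix an ordered list as in Lemma IV.1. Since $K\le P^4$ and $n\Lambda\le P^2$, we have $R\le2P^2$. So for every pair $(i_j,a_j)$ selected at level $\ell$, the list of $f_{i_j,\ell}$ contains a vector $v_j$ with

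$$|r_\ell W^Ta_j-v_j|\le R+\sqrt n\le3P^2. \tag{6}$$

Write $z_V=\rho_\ell Wg_V$ for a cell $V$ of level $\ell$. Then

$$Wx_i=z_i^{\rm top}+\sum_{\ell<H}z_{V_\ell(i)},$$

where $z_i^{\rm top}$ has norm at most one and is constant on each of the $k$ cells of level $H$.

*Step 1: The description.* It specifies $\Phi$ and the $k$ values of $z^{\rm top}$, with coordinates rounded to multiples of $\delta P^{-3}$. For each level $\ell$ and each selected pair, it also contains a record consisting of:

- the index $i_j$ and the vector $a_j$;
- the position of $v_j$ in its list;
- the numbers $a_j\cdot z_V$, rounded to multiples of $\eta$, for the $kb$ cells $V$ of level $\ell$ in the $\ell$-block containing $i_j$.

The top values take $O(kn\Lambda)$ bits. A record takes $O(K+n\Lambda+kb\Lambda)$ bits. There are at most $24n\Lambda$ records at each of $H\le2\Lambda$ levels. This proves (5).

*Step 2: Estimating one level.* Fix $i$ and $\ell$. Let $V=V_\ell(i)$, and let $I$ be the $\ell$-block containing $i$. The records determine

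$$Q_{i,\ell}=I_n+\sum_ja_ja_j^T,$$

where the sum runs over the pairs selected at this level in $I$ or earlier. For each such $j$, we form an estimate $y_j$ of $a_j\cdot z_V$.

If $i_j\in I$, we read $y_j$ from the record. Otherwise the block containing $i_j$ ends before $I$ begins. Running the learner on the first $i-1$ samples then gives the states at both ends of that block. These determine $f_{i_j,\ell}$ and its list, so the record identifies $v_j$. We put $y_j=(\rho_\ell/r_\ell)\,v_j\cdot g_V$. In both cases, using (6) in the second,

$$|a_j\cdot z_V-y_j|\le3\eta P^4.$$

Let $e_{i,\ell}$ minimize $|e|^2+\sum_j(a_j\cdot e-y_j)^2$ over $e\in\mathbf R^n$. This nonnegative quadratic function has Hessian $2Q_{i,\ell}$. Evaluating it at $z_V$, where $|z_V|\le\eta P^2$, gives

$$|Q_{i,\ell}^{1/2}(z_V-e_{i,\ell})|^2\le|z_V|^2+\sum_j(a_j\cdot z_V-y_j)^2\le(15\eta P^5)^2. \tag{7}$$

*Step 3: The prediction.* The description determines $\Phi_i$. Let $\pi_i$ be its value at the sum of the rounded $z_i^{\rm top}$ and all the $e_{i,\ell}$. If a description gives an invalid instruction during this computation, set $\pi_i=0$. Apart from the description and the fixed vectors $g_V$, only $t_1,\dots,t_{i-1}$ have been used.

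For each $\ell$, the function $\Phi_i$ is the convolution of $\mathsf N(0,\beta^2Q_{i,\ell}^{-1})$ with a function bounded by one. By (3) and (7), replacing $z_{V_\ell(i)}$ by $e_{i,\ell}$ changes its value by at most $15\eta P^5/\beta=15P^{-3}$. Rounding $z_i^{\rm top}$ changes it by at most $P^{-2}$, by regularity. The total error is at most $16P^{-2}$. ■

For any finite family of predictors $\pi_i(\alpha;t_1,\dots,t_{i-1})\in[-1,1]$, successive conditioning gives $\mathbb E\exp(\lambda\sum_it_i\pi_i)\le e^{N\lambda^2/2}$. Summing over $\alpha$, applying Jensen's inequality, and optimizing $\lambda$ yields

$$\mathbb E\max_{\alpha\in\mathcal D}\frac1N\sum_it_i\pi_i\le\sqrt{\frac{2\ln|\mathcal D|}N}. \tag{8}$$

*Theorem IV.1:* Suppose that a real-time learner with $S$ bits reads the stream (2) and outputs $W\in\mathbf R^{n\times d}$ with $\|W\|\le1$ and $\Phi\in\mathcal G$. If $\frac1N\sum_i\mathbb E\,t_i\Phi(Wx_i)\ge\epsilon>0$, then

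$$N\le C\epsilon^{-3}\Big(\ln|\mathcal G|+\Lambda^3\big(bn\sqrt S+n^2\big)\Big).$$

*Proof:* By fixing its random string, we may assume that the learner is deterministic. We may also assume $N>\sqrt S$ and $\epsilon\ge1/P$, since otherwise the claim is trivial. Take $K=16Hb\sqrt S/\epsilon$, which is at most $P^4$. Apply Lemma IV.5. Then apply Lemma IV.6 and (8) for each fixed $(g_V)$ in $\mathcal E$. This gives

$$\epsilon\le\frac\epsilon4+CP^{-2}+\sqrt{\frac{2\Delta}N},$$

where $\Delta$ is the right side of (5). Thus $N\le8\Delta/\epsilon^2$, and the claim follows from $K\le32\Lambda b\sqrt S/\epsilon$. ■

### F. Determination of the Capacity

Let $\bar F$ denote $F$ clipped to $[-1,1]$.

*Theorem IV.2:* Suppose that a real-time learner with $S$ bits reads the stream (2) and outputs $F\in\mathcal N(n,h,B)$. If $\frac1N\sum_i\mathbb E\,t_i\bar F(x_i)\ge\epsilon>0$, then

$$N\le C\,b\,\epsilon^{-3}(hB)^3\mu.$$

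*Proof:* We may assume that the learner is deterministic and that $\epsilon\ge1/P$. Collect the input weights of all neurons, including the output, in an $(n+1)\times d$ matrix, and divide it by $2^BP$ to obtain $W$. Then $\|W\|\le1$ and $F(x)=G_\vartheta(Wx)$, where $\vartheta$ lists the at most $(n+1)^2$ remaining weights and biases, with zeros for absent connections.

For $z\in[-2,2]^{n+1}$, induction over the layers bounds all neuron values by $2^{ChB}$. A second induction shows that changing each coordinate of $(z,\vartheta)$ by at most $\lambda$, within the same ranges and architecture, changes $G_\vartheta(z)$ by at most $2^{C_1hB}\lambda$, for an absolute constant $C_1$. Choose $\Lambda=C_2hB$ so that $2^{C_1hB}\delta\le P^{-4}$. If $\Lambda>P$, the theorem is trivial.

Round $\vartheta$ toward zero to multiples of $\delta$, obtaining $\vartheta'$, and put

$$\Phi=\big(\bar G_{\vartheta'}\,1_{[-2,2]^{n+1}}\big)*\mathsf N(0,\delta^2I_{n+1}).$$

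These functions form a regular family with $\ln|\mathcal G|\le Cn^2\Lambda$. The Gaussian perturbation has norm at most $\delta P^2$ except with probability $P^{-3}$. Hence $|\Phi(Wx_i)-\bar F(x_i)|\le2P^{-2}$ on $\mathcal E$. Theorem IV.1, applied with $n+1$ and $\epsilon/2$, gives

$$N\le C\epsilon^{-3}\Lambda^3(bn\sqrt S+n^2). \tag{9}$$

Two further bounds follow from (8), because the inputs are independent of the targets. First, there are at most $2^S$ outputs, so $N\le2S/\epsilon^2$. Second, round the entries of $W$ to multiples of $\delta/P$ as well. On the unit ball, $\bar F$ is then within $P^{-4}$ of one of $\exp(Cn(n+d)\Lambda)$ fixed functions, so $N\le C\epsilon^{-2}n(n+d)\Lambda$.

If $n^2\le S$, the term $n^2$ in (9) is at most $n\sqrt S$. If $n^2>S$, then $S\le n\sqrt S$ and (9) is not needed. ■

*Remark 1:* Since $(t-F)^2\ge1-2t\bar F$, a learner that violates the bound of Theorem IV.2 has expected mean squared training error greater than $1-2\epsilon$. The zero function has error one.

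*Theorem IV.3:* Let $n\ge6$, $h\ge2$, and $b\ge2$. Suppose $\sigma\le P^{-12(1+\log_bP)}$ and $B\ge C\log(1/\sigma)$. Then

$$\Big\lfloor\frac{c\mu}B\Big\rfloor\ \le\ \mathrm{Cap}\ \le\ Cb^2(hB)^3\mu,\qquad\mu=\min\{S,\ n\sqrt S,\ n(n+d)\}.$$

*Proof:* The first inequality is Theorem III.1. For the second, assume $\mathrm{Cap}\ge1$, and let $N=b^D$ be the largest power of $b$ not exceeding $\mathrm{Cap}$. A learner for length $\mathrm{Cap}$ also handles length $N$, by generating additional samples from its random string.

Since $\sigma\le\rho_0$, we can split off from the lowest level of (2) an independent Gaussian of covariance $\sigma^2I_d$ for each sample. Conditioned on all remaining variables, the stream is $\sigma$-perturbed, except on an event of probability at most $2P^{-2}$. The learner therefore succeeds on (2) with probability at least $3/4-2P^{-2}$.

The correlation $\frac1N\sum_it_i\bar F(x_i)$ is at least $3/4$ on success and at least $-1$ otherwise, so its mean exceeds $1/4$. Apply Theorem IV.2 and use $\mathrm{Cap}<bN$. ■

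*Remark 2:* With $b=2$, one may take $\log(1/\sigma)$ and $B$ of order $\log^2P$. The two bounds then agree up to polylogarithmic factors at every polylogarithmic depth. For fixed $\nu>0$, the choice $b=\lceil P^\nu\rceil$ permits inverse-polynomial noise and polynomial weights, at the cost of an additional factor $O(P^{2\nu})$.

## V. Comparison With Iterative Learning

In this section $b=2$, the parameters $h$ and $B$ are polylogarithmic, and a tilde hides polylogarithmic factors.

### A. Memory Regimes

Table I lists special cases of Theorem IV.3. The second row contains every one-pass learner that keeps only the weights and a bounded number of auxiliary quantities per weight, each with polylogarithmically many bits. To use all weights of the network, a real-time learner needs enough memory for a $d\times d$ matrix.

TABLE I
REAL-TIME CAPACITY OF $n$ HIDDEN NEURONS FOR $d\ge n$

| Memory $S$ | Capacity |
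|---|---|
| $\tilde\Theta(n^2)$ | $\tilde\Theta(n^2)$ |
| $\tilde\Theta(nd)$ | $\tilde\Theta(n^{3/2}d^{1/2})$ |
| $\tilde\Omega(d^2)$ | $\tilde\Theta(nd)$ |

### B. One Pass Versus Several Passes

*Theorem V.1:* Consider the stream (2) with $N=2^D$, $d=400N$, and $P=N^4$.

1) With probability $1-o(1)$, an algorithm using $O(\log^2N)$ passes and $O(N\log^2N)$ bits finds $w$ with $|w|\le2^{O(\log^2N)}$ and $|w\cdot x_i-t_i|\le1/4$ for all $i$.
2) A real-time learner with expected mean squared training error at most $0.99$ needs $\tilde\Omega(\sqrt N)$ hidden neurons if $S=\tilde O(N)$. It needs $\tilde\Omega(N^{1/3})$ hidden neurons if $S=\tilde O(n(n+d))$.

*Proof:* Part 2) follows from Theorem IV.2 and Remark 1.

For part 1), let $\ell(i)$ be the highest level at which $i-1$ and $i$ lie in different cells. Form a system $\Gamma w=y$ with rows

$$\frac{x_1}{\rho_D\sqrt d},\qquad\frac{x_i-x_{i-1}}{\rho_{\ell(i)}\sqrt{2d}}\quad(i\ge2),$$

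applying the same operations to the targets to obtain $y$. The leading term of the first row comes from the cell of level $D$. That of every other row is $(g_V-g_{V'})/\sqrt{2d}$ for a pair of sibling cells, and each pair occurs once. These leading terms are independent with law $\mathsf N(0,I_d/d)$. On $\mathcal E$, the remaining terms form a matrix of norm at most $4\eta P^2\sqrt N\le0.05$.

The singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d\pm2\sqrt N$ with probability at least $1-2e^{-N/2}$ [18]. Hence, with probability $1-o(1)$, those of $\Gamma$ lie in $[0.85,1.15]$, and $\|I_N-\Gamma\Gamma^T\|\le1/3$.

Starting from zero, iterate $w\leftarrow w+\Gamma^T(y-\Gamma w)$. One iteration takes one pass and stores only $w$, the accumulated update, and the previous sample. It shrinks the residual by a factor of at least three. Since $|y|\le1/\rho_0$, all iterates have norm $O(1/\rho_0)$, and the residual falls below $P^{-2}$ after $O(\log(1/\rho_0))=O(\log^2N)$ passes.

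Rounding to absolute precision $\rho_0^C$ changes each update by at most $P^{-3}$, and the contraction keeps the total effect on the residual at $O(P^{-3})$. Finally, $t_i-w\cdot x_i$ is a sum of at most $N$ residual entries with coefficients at most one. Its magnitude is therefore at most $1/4$. ■

## VI. Conclusion

The real-time capacity of feedforward networks is $\min\{S,n\sqrt S,n(n+d)\}$, up to factors polynomial in depth and precision. Analytic, group-by-group constructions with at most two hidden layers attain it, and no one-pass learning rule does substantially better. Iteration can reduce the necessary network size polynomially.

The limit is a worst-case statement about a fixed order of arrival and inputs correlated at many scales. The result of [7] shows that independent isotropic inputs can be easier. For a single neuron, the bounds of [8] hold for better-conditioned data and without logarithmic loss. Whether the term $n\sqrt S$ persists under random order, or with a constant number of passes, is not settled here.
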